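\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sink}{u_{\mathrm s}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Recurrence of the Data Collection Process at Its Critical Rate:\\ Sharp Bounds on the Number of Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Data Collection Process, Bernoulli sources feed packets into a finite connected undirected graph. In each time slot every non-empty queue forwards one packet to a random neighbor, and a sink absorbs the packets it receives. The process is known to be non-ergodic at its critical rate. We ask when this can be improved to transience, assuming that no source has rate one. Call a fully loaded node a bottleneck. In a Jackson network three bottlenecks force transience. We show that no fixed number does so here: on unweighted $n$-vertex graphs, the largest number of bottlenecks in a recurrent process is $\Theta(\log n/\log\log n)$. The same law holds for weighted graphs, with $n$ replaced by the ratio of the largest to the smallest degree. On simple regular graphs the largest number is exactly three. The main tool for general graphs is a dimension-free transience criterion that needs neither reversibility nor an explicit invariant measure.
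\end{abstract}

\section{Introduction}

The Data Collection Process of Gillani, Bagchi and Vyavahare~\cite{GBV} models a sensor network that routes its data to a sink by random walk, with one transmission per node per time slot. Its stationary occupancy probabilities solve a Laplacian system, a fact used for distributed computation in~\cite{GB}. The first theorem of~\cite{GBV} gives a critical data rate $\beta^*$: the process is ergodic for $\beta<\beta^*$ and non-ergodic for $\beta\ge\beta^*$.

Above $\beta^*$ the backlog grows linearly. At $\beta^*$ itself two behaviors remain possible. The backlog may tend to infinity, or the network may run at full capacity and still clear all its queues infinitely often. The distinction is also felt in the stable regime. By monotonicity in $\beta$, the second behavior occurs exactly when the times between successive empty states are tight over all $\beta<\beta^*$.

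The closest earlier result is due to Popov~\cite{Pop}. He proved that a critically loaded Jackson network, with Poisson arrivals and exponential services, is recurrent if and only if at most two nodes have load one. His proof rests on the product-form invariant measure, which is not available for the Data Collection Process. Without product form, the classical classifications concern two dimensions~\cite{AFM,VW}. In higher dimensions there are sufficient conditions based on quadratic forms~\cite{BS,MPW}, and spatially inhomogeneous zero-drift walks are known to be capable of recurrence in any dimension~\cite{GMMW}.

We show that Popov's rule fails for the Data Collection Process in both directions. Two fully loaded nodes can make it transient, and it can be recurrent with arbitrarily many. We then determine how many a recurrent process can have: up to constant factors on general graphs, and exactly on simple regular graphs.

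Section~\ref{sec:results} states the results. Section~\ref{sec:noise} proves the transience criterion, and Section~\ref{sec:upper} bounds the number of bottlenecks. The matching examples are built in Section~\ref{sec:rec}. Section~\ref{sec:future} lists some open questions.

\section{Main results}\label{sec:results}

\subsection{The model at its critical rate}

Let $G=(V,E,w)$ be a finite connected undirected graph with positive weights, generalized degrees $d_u=\sum_v w_{uv}$ and transition matrix $P_w(u,v)=w_{uv}/d_u$. Weighted graphs may have loops. A \emph{simple} graph has unit weights and no loops. Fix a sink $\sink$ and a non-zero rate vector $J\ge0$ on $V_0=V\setminus\{\sink\}$.

In each slot, every non-empty queue $u\in V_0$ sends one packet to a vertex drawn from $P_w(u,\cdot)$, and a new packet appears at each $x\in V_0$ with probability $\beta J(x)$. These choices are independent. Packets reaching $\sink$ disappear. We write $Q_t$ for the vector of queue sizes. Vectors are rows, $|\cdot|$ and $\|\cdot\|$ are the $\ell^1$ and Euclidean norms, $\le$ is the entrywise order, and $\preceq$ is the semidefinite order.

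Let $P_0$ be the restriction of $P_w$ to $V_0$ and let $K=(I-P_0)^{-1}$. The critical rate is the one at which the largest entry of $\beta JK$ equals one~\cite{GBV}. From now on $\beta=\beta^*$, and
\[
\lambda=\beta^*J,\qquad \eta=\lambda K,\qquad B=\{v\in V_0:\eta(v)=1\}.
\]
The elements of $B$ are the \emph{bottlenecks}. \textbf{We assume throughout that $\lambda(x)<1$ for all $x$.} Since $\lambda(x)K(x,x)\le1$, this excludes only a deterministic source whose sole neighbor is the sink. Aperiodicity of $P_w$ plays no role.

The empty state can be reached from every state. We call the process \emph{recurrent} if the empty state is recurrent, in which case it is null recurrent by~\cite{GBV}. Otherwise it is \emph{transient}, and $|Q_t|\to\infty$ almost surely from every initial state.

\subsection{The number of bottlenecks in a recurrent process}

\begin{theorem}\label{thm:general}
There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $\kappa$ and $n$.
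\begin{enumerate}
\item[(a)] If the critical process on a weighted graph is recurrent and $d_u\le\kappa d_v$ for all $u,v\in B$, then $|B|\le C\log\kappa/\log\log\kappa$.
\item[(b)] There are a simple graph on $n$ vertices and a rate vector for which the critical process is recurrent and $|B|\ge c\log n/\log\log n$.
\end{enumerate}
\end{theorem}

A simple graph has $d_{\max}/d_{\min}\le n$, so each part shows that the other is tight. On regular graphs we obtain the exact threshold.

\begin{theorem}\label{thm:regular}
\begin{enumerate}
\item[(a)] On a simple regular graph, a critical process with at least four bottlenecks is transient.
\item[(b)] Some simple cubic graph carries a recurrent critical process with three bottlenecks.
\end{enumerate}
\end{theorem}

In the other direction, the guarantee of recurrence on general graphs stops at one bottleneck.

\begin{proposition}\label{prop:small}
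(a) A critical process with one bottleneck is recurrent. (b) Some simple tree with a single source carries a transient critical process with two bottlenecks.
\end{proposition}

\begin{table}[ht]
\centering
\caption{The largest number of bottlenecks compatible with recurrence}
\begin{tabular}{lc}
\hline
Network & Largest number\\
\hline
Jackson networks~\cite{Pop} & $2$\\
Data Collection, simple regular graphs & $3$\\
Data Collection, simple graphs on $n$ vertices & $\Theta(\log n/\log\log n)$\\
Data Collection, weighted graphs with $d_{\max}/d_{\min}\le\kappa$ & $\Theta(\log\kappa/\log\log\kappa)$\\
\hline
\end{tabular}
\end{table}

\subsection{A dimension-free criterion for transience}\label{sec:defs}

Fix a non-empty $S\subseteq V_0$. For $u,v\in S$, let $P(u,v)$ be the probability that the walk from $u$ makes its first return to $S\cup\{\sink\}$ at $v$. For $x\in V_0$, let $h_x(v)$ be the probability that the walk from $x$ first meets $S\cup\{\sink\}$ at $v$, time zero included. Put
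\[
a_x=\lambda(x)h_x,\qquad a=\sum_xa_x,\qquad R=I-P,\qquad H=R^{-1}.
\]
Then $H$ is the restriction of $K$ to $S$, and $K(x,v)=(h_xH)(v)$ for $v\in S$. Hence $aH=\eta|_S$.

Now let $S\subseteq B$, so that $a=\one R$. Call the rows of $P$ and the vectors $a_x$ the \emph{inputs}, and list them as $p_1,p_2,\dots$. They sum to $\one$. Define
\[
\Xi=\sum_xa_x^Ta_x,\qquad \Gamma=\sum_i\bigl(\diag p_i-p_i^Tp_i\bigr)=I-P^TP-\Xi .
\]
The \emph{noise} of a vertex and of the set are
\[
\gamma_S(v)=\frac{\Gamma(v,v)}{1-P(v,v)},\qquad \gamma(S)=\sum_{v\in S}\gamma_S(v).
\]

\begin{theorem}\label{thm:noise}
If $\gamma(S)\ge\gamma_0:=10^6$ for some $S\subseteq B$, then the critical process is transient. This remains true if $P_w$ is replaced by any transition matrix under which every vertex can reach the sink.
\end{theorem}

Since $\Gamma(v,v)=\sum_ip_i(v)(1-p_i(v))$, we have
\begin{equation}\label{eq:gamma}
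\gamma_S(v)\ge1-\max_ip_i(v),\qquad \gamma_S(v)\ge P(v,v).
\end{equation}
For example, if the walk is lazy then $2\gamma_0$ bottlenecks force transience, whatever the weights.

\section{Noise forces transience}\label{sec:noise}

In all proofs, constants may depend on the network unless they are called absolute. This section does not use reversibility.

\subsection{The reduced network}

Passing to a subnetwork of bottlenecks is a standard step in heavy-traffic theory~\cite{CM}. For $S\subseteq B$, the \emph{reduced network} $Z_t$ has queues only on $S$. In each slot a non-empty queue $u$ sends one packet to $v$ with probability $P(u,v)$, and to the sink with the remaining probability. Each source $x$ produces at most one packet, placing it at $v$ with probability $a_x(v)$.

\begin{lemma}\label{lem:reduce}
If $Z$ is transient, then so is $Q$.
\end{lemma}
\begin{proof}
Start both networks empty. To each birth, and to the $i$-th transmission from each $v\in S$, attach an independent random walk, stopped as in the definitions of $h_x$ and $P$ respectively. In $Q$, serve packets in order of arrival and let them follow these walks. In $Z$, move them directly to the endpoints. Both processes have the correct laws.

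For $v\in S$, let $T_t(v)$ and $I_t(v)$ count the transmissions from $v$ and the arrivals at $v$ up to time $t$ in $Q$. Let $T'_t,I'_t$ be the same counts in $Z$. In both networks $T_{t+1}=\min(T_t+\one,I_t)$, and $T_t\le T'_t$ implies $I_t\le I'_t$. So $T_t\le T_t'$ for all $t$. If $Q_t=0$, the number of births whose walk ends in $S$ equals the number of transmissions from $S$ whose walk ends at $\sink$. All these transmissions have also happened in $Z$, so $Z_t=0$.
\end{proof}

Let $\iota_t$ be the indicator vector of the empty queues of $Z_t$, and let $L_t=\sum_{s<t}\iota_s$. The conditional mean of $Z_{t+1}-Z_t$ is $a-(\one-\iota_t)R=\iota_tR$. Therefore
\begin{equation}\label{eq:Z}
Z_t=Z_0+M_t+L_tR,
\end{equation}
where $M$ is a martingale with bounded increments. Their conditional covariance is $\preceq\Gamma$, with equality when $\iota_t=0$. From $PH=H-I$ we get
\begin{equation}\label{eq:cov}
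H^T\Gamma H=H+H^T-I-H^T\Xi H.
\end{equation}

Using the same random choices in each slot shows that $Z$ is monotone in its initial state, as in~\cite{GBV}. In particular, from $Z_0=0$ it is stochastically increasing in $t$. Infinitely many states are reachable from $0$: otherwise $0$ would be positive recurrent, and the bounded quantity $\E_0Z_tH=\E_0L_t$ would grow linearly. So, to prove transience, it suffices to show that $Z$ avoids $0$ forever with positive probability from every state outside a finite set.

\subsection{Proof of the criterion}

A noisy queue must be either long or frequently idle. The next lemma quantifies this.

\begin{lemma}\label{lem:product}
Let $\mu_t=\E_0Z_t$. Then $\mu_tH\mu_t^T\ge\gamma(S)\,t/9$ for all large $t$.
\end{lemma}
\begin{proof}
Put $\ell_t=\E_0L_t=\mu_tH$ and $M_t^*(v)=\max_{s\le t}|M_s(v)|$. Evaluating coordinate $v$ of \eqref{eq:Z} at the last time before $t$ at which $v$ is empty gives $L_t\le\one+M_t^*+L_tP$. Thus $L_t\le(\one+M_t^*)H$ and $|\ell_t|=O(\sqrt t)$.

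Fix $v$ and $t$. Let $D$ bound the increments of $Z$, and set $h=2\mu_t(v)$ and $\psi(z)=((h+D-z)^+)^2$. The function $\psi$ is convex, has $-2(h+D)\le\psi'\le0$ on $[0,\infty)$, and is quadratic along every step that starts in $[0,h]$. Also $(\iota_sR)(v)\le\iota_s(v)R(v,v)$. Hence
\[
\E[\psi(Z_{s+1}(v))-\psi(Z_s(v))\mid Z_s]\ge-2(h+D)R(v,v)\iota_s(v)+\Gamma(v,v)\,1_{\{Z_s(v)\le h,\ \iota_s=0\}}.
\]
Take expectations and sum over $s<t$. The left side is at most zero, since $\psi$ is largest at $0$. By monotonicity and Markov's inequality, $\PP_0[Z_s(v)\le h]\ge1/2$. We obtain
\[
\gamma_S(v)\bigl(t/2-|\ell_t|\bigr)\le2\bigl(2\mu_t(v)+D\bigr)\ell_t(v).
\]
So $\mu_t(v)\ell_t(v)\ge\gamma_S(v)t/8-O(\sqrt t)$. Now sum over $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Since $H\ge I$, the set $\mathcal C=\{c\ge0:cHc^T=1\}$ is compact. For $z\ge0$ define
\[
\Phi(z)=\max_{c\in\mathcal C}zHc^T .
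\]
This function is increasing, and $\Phi(z)\ge\|z\|$. For $c\in\mathcal C$,
\begin{equation}\label{eq:lin}
Z_tHc^T=Z_0Hc^T+M_tHc^T+L_tc^T .
\end{equation}
The last term is non-negative. By \eqref{eq:cov}, the increments of the martingale $M_tHc^T$ have conditional variance at most $2$, regardless of the dimension.

\emph{Growth from the empty state.} Let $t$ be large, $\nu=(\mu_tH\mu_t^T)^{1/2}$ and $c=\mu_t/\nu\in\mathcal C$. Lemma~\ref{lem:product} gives $\nu\ge1000\sqrt t/3$. Put $F=Z_tHc^T$, so that $\E_0F=\E_0L_tc^T=\nu$. With $g_s=\iota_sc^T$ we have
\[
(L_tc^T)^2\le2\sum_{s<t}g_s\sum_{s\le s'<t}g_{s'}.
\]
By monotonicity, the inner sum has conditional mean at most $\nu$ given the history up to time $s$. So $\E_0(L_tc^T)^2\le2\nu^2$, as in Kac's moment formula. Then $(\E_0F^2)^{1/2}\le\sqrt2\,\nu+\sqrt{2t}\le2\nu$, and the Paley--Zygmund inequality gives $\PP_0[F\ge\nu/2]\ge1/16$. By monotonicity again,
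\begin{equation}\label{eq:grow}
\PP_z\bigl[\Phi(Z_t)\ge160\sqrt t\,\bigr]\ge1/16\qquad\text{for all $z$ and all large $t$.}
\end{equation}

\emph{A supermartingale.} Suppose $r=\Phi(z)\ge r_0$, where $r_0$ is a large constant. Let $c$ attain the maximum in $\Phi(z)$, and put
\[
t=\lfloor r^2/400\rfloor,\qquad X_s=M_sHc^T/r,\qquad \tau=t\wedge\min\{s:|X_s|\ge1/2\}.
\]
For $s\le\tau$ we have $|X_s|\le2/3$, so \eqref{eq:lin} gives $\Phi(Z_s)\ge r(1+X_s)>0$. Moreover $\E X_\tau=0$ and $\E X_\tau^2\le1/200$, whence $\PP[\tau<t]\le1/50$. By \eqref{eq:grow}, the event $\mathcal E=\{\tau=t,\ \Phi(Z_t)\ge6r\}$ has probability at least $1/16-1/50$. Since $1/(1+X_\tau)\ge3/5$,
\[
\frac r{\Phi(Z_\tau)}\le\frac1{1+X_\tau}-\frac25\,1_{\mathcal E}\le1-X_\tau+3X_\tau^2-\frac25\,1_{\mathcal E}.
\]
The right side has mean at most $1+0.015-0.017<1$.

Repeat the construction from $Z_\tau$. Along the resulting stopping times, $1/\Phi$ is a supermartingale until $\Phi$ drops below $r_0$, and $Z$ does not visit $0$ before then. If $\Phi(Z_0)\ge2r_0$, such a drop has probability at most $1/2$. So $Z$ is transient, and Lemma~\ref{lem:reduce} applies.
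\end{proof}

\section{Bounding the number of bottlenecks}\label{sec:upper}

From now on we use reversibility, which passes to the reduced network: $d_uP(u,v)=d_vP(v,u)$.

\subsection{A quadratic test}

The following test is in the style of Lamperti's criterion (see~\cite{MPW}). Bruggeman and Sarantsev~\cite{BS} use such quadratic forms to decide whether a reflected Brownian motion hits the corner of an orthant. The work in our applications lies in choosing the form.

\begin{lemma}\label{lem:quad}
Let $S\subseteq B$. Suppose that $A$ is symmetric and positive definite, $RA\ge0$, and
\begin{equation}\label{eq:test}
\tr(\Gamma A)\;yAy^T>2\,yA\Gamma Ay^T\qquad\text{for all non-zero }y\ge0.
\end{equation}
Then the process is transient.
\end{lemma}
\begin{proof}
Put $y=Z_t+s_0\one$ and $f=yAy^T$, with $s_0>0$ to be chosen. Let $\Delta$ denote one-step increments, and condition on $Z_t$. For $f\ge1$ we have $|\Delta f|\le C\sqrt f$, with $C$ independent of $s_0$. For $\alpha\in(0,1)$, Taylor's formula gives
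\[
\E\,\Delta(f^{-\alpha})=-\alpha f^{-\alpha-1}\Bigl[\E\Delta f-\frac{1+\alpha}{2f}\E(\Delta f)^2+O(f^{-1/2})\Bigr].
\]
If $\iota_t=0$, the bracket is $\tr(\Gamma A)-2(1+\alpha)yA\Gamma Ay^T/f+O(f^{-1/2})$. By \eqref{eq:test} and compactness, this is positive for small $\alpha$ and large $f$.

If $\iota_t\ne0$, then $\E\Delta f\ge2\iota_tRAy^T\ge2s_0\,\iota_tRA\one^T$. The matrix $RA$ is non-negative and invertible, so its row sums are positive. The bracket is therefore positive for large $s_0$. Thus $f^{-\alpha}$ is a supermartingale outside a finite set and tends to zero at infinity. So $Z$ is transient, and hence so is $Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}(b)]
Join the source $x$ to the sink by an edge, and to two vertices $v_1,v_2$ by paths of length two. Attach three leaves to each $v_i$. On a tree, $K(u,v)$ is $d_v$ times the number of edges shared by the paths from $u$ and $v$ to the sink. So $\eta(v)=\lambda(x)d_v$ and $B=\{v_1,v_2\}$. For $S=B$ we have $a_xH=\one$, and \eqref{eq:cov} gives
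\[
H=\begin{pmatrix}12&4\\4&12\end{pmatrix},\qquad H\Gamma H=\begin{pmatrix}22&7\\7&22\end{pmatrix},\qquad\tr(\Gamma H)=\frac{59}{16}.
\]
With $A=H$, the left side of \eqref{eq:test} exceeds the right by $\frac14(y_1^2+y_2^2)+\frac32y_1y_2>0$.
\end{proof}

\subsection{General graphs}

A bottleneck fed almost entirely by one source has little noise, so Theorem~\ref{thm:noise} does not count it. We treat such bottlenecks separately.

\begin{lemma}\label{lem:three}
There is an absolute constant $\epsilon\in(0,1/4]$ with the following property. If $S\subseteq B$, $|S|=3$, and each $v\in S$ has a source $x$ with $a_x(v)\ge1-\epsilon$, then the process is transient.
\end{lemma}
\begin{proof}
Let $\sigma_v^2=\Gamma(v,v)$, which lies in $(0,1]$ because $0<a_x(v)<1$. Put $\Sigma=\diag(\sigma_v)$. We have $P(u,v)\le\epsilon$ and $\sigma_v^2\ge P(u,v)/2$, so the entries of $\Sigma P\Sigma^{-1}$ are at most $\sqrt{2\epsilon}$. Hence $\tilde H=\Sigma H\Sigma^{-1}=I+O(\sqrt\epsilon)$. Implied constants in this proof are absolute.

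The matrix $\tilde\Gamma=\Sigma^{-1}\Gamma\Sigma^{-1}$ has unit diagonal and off-diagonal entries in $[-1,0]$. Take $A=H\Sigma^{-2}H^T$, so that $RA\ge0$. For $y\ge0$ put $z=yH\Sigma^{-1}\ge0$. Then $yAy^T=\|z\|^2$, and
\[
\tr(\Gamma A)=\tr(\tilde H^T\tilde\Gamma\tilde H)=3+O(\sqrt\epsilon),\qquad yA\Gamma Ay^T=z\tilde H^T\tilde\Gamma\tilde Hz^T\le(1+O(\sqrt\epsilon))\|z\|^2.
\]
So \eqref{eq:test} holds for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
By Theorem~\ref{thm:noise}, $\gamma(S)<\gamma_0$ for every $S\subseteq B$. Let $P$ and the inputs refer to $S=B$. We first set aside four kinds of \emph{exceptional} bottlenecks $v$.
\begin{enumerate}
\item No input has $p_i(v)\ge1-\epsilon$. By \eqref{eq:gamma} there are at most $\gamma_0/\epsilon$ of these.
\item Some source has $a_x(v)\ge1-\epsilon$. Shrinking $S$ can only increase $a_x(v)$, so by Lemma~\ref{lem:three} there are at most two of these.
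\item $P(v,v)\ge1-\epsilon$. By \eqref{eq:gamma} there are at most $2\gamma_0$ of these.
\end{enumerate}
Every other $v$ has a unique \emph{parent} $v'\in B\setminus\{v\}$ with $P(v',v)\ge1-\epsilon\ge3/4$. Since $P$ is substochastic, the map $v\mapsto v'$ is injective.
\begin{enumerate}
\item[4.] $v$ has a parent and $P(v,v')\ge1/2$. The graph with edges $\{v,v'\}$ has maximum degree two. So at least a third of the vertices of this kind form a set $S$ that contains none of their parents. By \eqref{eq:gamma}, each $v\in S$ has $\gamma_S(v)\ge P(v,v')P(v',v)\ge3/8$. Hence there are at most $8\gamma_0$ vertices of this kind.
\end{enumerate}
The number of exceptional vertices is thus at most an absolute constant $C_0$.

For a non-exceptional $v$, reversibility gives
\[
\rho_v:=\frac{d_{v'}}{d_v}=\frac{P(v,v')}{P(v',v)}\le\frac43P(v,v')<\frac23.
\]
The traffic returning from $v$ creates noise at its parent:
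\[
\gamma_B(v')\ge P(v,v')\bigl(1-P(v,v')\bigr)\ge\tfrac38\rho_v.
\]
Parents are distinct, so $\sum_v\rho_v\le3\gamma_0$.

Moving from a non-exceptional vertex to its parent lowers the degree, so repeated moves end at an exceptional vertex. By injectivity, $B$ splits into at most $C_0$ such chains. One of them has $j\ge|B|/C_0-1$ non-exceptional vertices, and we may assume $j\ge1$. The inequality of arithmetic and geometric means along this chain yields
\[
1/\kappa\le\prod_v\rho_v\le(3\gamma_0/j)^j.
\]
Therefore $j=O(\log\kappa/\log\log\kappa)$, with an absolute implied constant.
\end{proof}

\subsection{Regular graphs}

\begin{proof}[Proof of Theorem~\ref{thm:regular}(a)]
Let $S$ consist of four bottlenecks and put $\Lambda=|a|$. The matrix $P$ is symmetric, so $a(v)=1-\sum_uP(v,u)$. The unabsorbed walk watched on $\hat S=S\cup\{\sink\}$ has a symmetric stochastic matrix $\hat P$, with $\hat P(v,\sink)=a(v)$ and $\hat P(\sink,\sink)=1-\Lambda$. In particular $\Lambda\le1$. With $U=V\setminus\hat S$, the matrix
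\[
\hat P-P_w[\hat S,\hat S]=P_w[\hat S,U]\,(I-P_w[U,U])^{-1}P_w[U,\hat S]
\]
is positive semidefinite. Its $2\times2$ principal minors give
\begin{equation}\label{eq:minor}
\bigl(a(v)-P_w(v,\sink)\bigr)^2\le(1-\Lambda)P(v,v).
\end{equation}

\emph{The quadratic form.} Define
\[
N=\tfrac12\Xi+\tfrac18a^Ta,\qquad A=(R-N)^{-1}.
\]
We have $0\le N\le\frac58a^Ta$, so $HN\le\frac58\one^Ta$ has spectral radius at most $\frac58\Lambda<1$. It follows that $A=\sum_{j\ge0}(HN)^jH$ is non-negative and positive definite, and that $RA=I+NA\ge0$. Furthermore
\begin{equation}\label{eq:GA}
\Gamma=2R-R^2-\Xi=2A^{-1}-R\bigl(I-\tfrac14\one^T\one\bigr)R\preceq2A^{-1}.
\end{equation}
By Lemma~\ref{lem:quad}, it suffices to prove $\tr(\Gamma A)>4$.

\emph{The trace.} Write $RAR=R+F$ with $F=NAR\ge0$, and let $g=aAR=a+\one F$. Since $AR\ge0$, we have $F\le\frac58a^Tg$. Hence $a\le g\le8a/(8-5\Lambda)$. By \eqref{eq:GA}, $\tr(\Gamma A)=8-\tr(R+F)+|g|/4$, and so
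\[
\tr(\Gamma A)-4\ge\sum_{v\in S}T_v,\qquad T_v=P(v,v)+\tfrac18g(v)\bigl(2-5a(v)\bigr).
\]
If $a(v)<2/5$, then $T_v\ge P(v,v)\ge0$, and $T_v>0$ when $a(v)>0$. If $a(v)\ge2/5$, then
\begin{equation}\label{eq:Tv}
(8-5\Lambda)T_v\ge(8-5\Lambda)P(v,v)+a(v)\bigl(2-5a(v)\bigr).
\end{equation}
Suppose in this case that $P_w(v,\sink)\le1/3$, and put $x=a(v)-1/3$. From \eqref{eq:minor} and $1-\Lambda\le3/5$ we get
\[
(8-5\Lambda)P(v,v)=5(1-\Lambda)P(v,v)+3P(v,v)\ge10x^2.
\]
The right side of \eqref{eq:Tv} is then at least $5x^2-\frac43x+\frac19$, which is positive for all $x$. As $a\ne0$, this proves the theorem unless $G$ is a cycle and a vertex of $S$ is adjacent to the sink.

\emph{Cycles.} Here $\eta$ is concave along the path $V_0$, so we may take $S$ to be four consecutive vertices. Suppose exactly one end $v$ of $S$ is adjacent to the sink. Then $a(v)=1/2$, and $T_v\ge-1/12$ by \eqref{eq:Tv}. The other end $u$ has $a(u)\le1/4$ and $T_u\ge P(u,u)\ge1/4$, so the sum is positive.

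If both ends are adjacent to the sink, then $G$ is the $5$-cycle and $\lambda=(\frac12,0,0,\frac12)$. The eigenvalues of $\Gamma H$ are $\frac12$, $\frac32$ and $(6\pm\sqrt{21})/10$. Their sum $16/5$ exceeds twice the largest, so Lemma~\ref{lem:quad} applies with $A=H$.
\end{proof}

\section{Recurrent networks}\label{sec:rec}

\subsection{A test for recurrence}

Lemma~\ref{lem:reduce} gives no information about recurrence, so we must now control the queues outside $B$. We take $S=B$ and compare the process with a diffusion.

We use the following facts about the Skorokhod map~\cite{HR}, \cite[Section~14.2]{Whitt}. For every c\`adl\`ag path $\omega$ with $\omega_0\ge0$ there is a unique non-decreasing $L$ with $L_0=0$ such that $\Psi(\omega):=\omega+LR\ge0$ and $L(v)$ increases only when $\Psi(\omega)(v)=0$. The map $\Psi$ commutes with scaling and is Lipschitz in the supremum norm, with a constant independent of the time horizon. Moreover, $L\le L'$ for every non-negative non-decreasing $L'$ with $\omega+L'R\ge0$.

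Let $W$ be a driftless Brownian motion with covariance $\Gamma$, and let $X^x=\Psi(x+W)$.

\begin{lemma}\label{lem:rec}
Suppose there are a norm $\phi$ and constants $\alpha\in(0,1]$ and $\theta,\delta>0$ such that $\E\,\phi(X^x_\theta)^\alpha\le1-\delta$ whenever $x\ge0$ and $\phi(x)=1$. Then the process is recurrent.
\end{lemma}
\begin{proof}
Let $U=V_0\setminus B$, let $Q^B_t$ and $Q^U_t$ be the restrictions of $Q_t$, and let $b_t$ be the indicator vector of the non-empty queues. We have
\begin{equation}\label{eq:drift}
\E[Q_{t+1}-Q_t\mid Q_t]=(\eta-b_t)(I-P_0).
\end{equation}

\emph{The queues outside $B$.} Let $\mathcal L$ be the $U\times U$ block of the Laplacian $\diag(d)(I-P_w)$. It is positive definite and $\mathcal L^{-1}\ge0$. Put $\chi_t=(Q_t^U\mathcal L^{-1}(Q_t^U)^T)^{1/2}$, with $\chi_t=0$ if $U$ is empty. Since $\eta-b_t\ge0$ on $B$, \eqref{eq:drift} gives
\[
\E[\chi_{t+1}^2-\chi_t^2\mid Q_t]\le C-2\sum_{u\in U}(1-\eta(u))Q_t(u)/d_u\le C-c\chi_t .
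\]
So $\chi$ has bounded increments and a uniformly negative drift when it is large. Expanding the exponential, as in~\cite{Hajek}, gives $\E e^{c'\chi_t}\le\rho^te^{c'\chi_0}+C$ for some $c'>0$ and $\rho<1$. By Jensen's inequality,
\begin{equation}\label{eq:chi}
\E\max_{s\le t}\chi_s\le\chi_0+O(\log(t+2)),\qquad \E\chi_t=O(1)\ \text{ for }t\ge C\chi_0 .
\end{equation}

\emph{The bottlenecks.} Put $\bar h_u=\sum_vP_0(u,v)h_v$. This equals $h_u$ for $u\in U$ and $P(u,\cdot)$ for $u\in B$. Hence $\sum_uQ_t(u)h_u$ has drift $(\one-b_t^B)R$. Let $M$ be its martingale part. Taking $\sum_{1\le s\le t}(\one-b_s^B)$ as the non-decreasing process, we obtain
\begin{equation}\label{eq:skor}
Q^B=\Psi(Q_0^B+M+\xi),\qquad \xi_0=0,\quad|\xi_t|\le C(1+\chi_0+\chi_t).
\end{equation}
The conditional covariance of an increment of $M$ is an affine function of $b_t$. Since $\eta=\lambda+\eta P_0$, the value of this function at $\eta$ is
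\[
\sum_u\eta(u)\bigl(h_u^Th_u-\bar h_u^T\bar h_u\bigr)-\Xi=\Gamma.
\]

\emph{A drift inequality.} Let $\mathcal V_t=\phi(Q_t^B)^\alpha+C_1\chi_t^\alpha$, with $C_1$ to be chosen. Put $r=\phi(Q_0^B)+\chi_0$ and $t=\lfloor\theta r^2\rfloor$. We claim that $\E\mathcal V_t\le\mathcal V_0$ for all but finitely many $Q_0$. If not, there is a sequence of violating states along which $r\to\infty$, $Q_0^B/r\to x$ and $\chi_0/r\to z=1-\phi(x)$.

By \eqref{eq:chi} and \eqref{eq:skor}, $\E\max_{s\le t}|Q_s|=O(r)$. Then \eqref{eq:drift} and Doob's inequality give $\E\max_{s\le t}|\sum_{j<s}(b_j-\eta)|=O(r)=o(r^2)$. The martingale central limit theorem~\cite[Theorem~7.1.4]{EK} now shows that $M_{\lfloor r^2\cdot\rfloor}/r$ converges in law to $W$ on $[0,\theta]$. Its supremum is bounded in $L^2$. Using \eqref{eq:chi}, \eqref{eq:skor} and the Lipschitz property,
\[
\limsup r^{-\alpha}\E\mathcal V_t\le\E\,\phi(X^x_\theta)^\alpha+Cz^\alpha\le1-\delta+C_2z^\alpha .
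\]
The last step holds because $x$ is within $\phi$-distance $z$ of a non-negative unit vector. The constant $C_2$ does not depend on $C_1$. On the other hand,
\[
r^{-\alpha}\mathcal V_0\to(1-z)^\alpha+C_1z^\alpha\ge1+(C_1-1)z^\alpha.
\]
Choosing $C_1=C_2+1$ gives a contradiction and proves the claim.

Sampled at the ends of successive blocks of this kind, $\mathcal V$ is a non-negative supermartingale until $Q$ enters a fixed finite set. If $Q$ were transient, $\mathcal V$ would tend to infinity, so $Q$ would enter that set almost surely from every state. It would then do so infinitely often, which contradicts transience.
\end{proof}

\begin{corollary}\label{cor:rec}
Suppose all bottlenecks have the same degree and $\tr(\Gamma H)\,yHy^T<2\,yH\Gamma Hy^T$ for all non-zero $y\ge0$. Then the process is recurrent.
\end{corollary}
\begin{proof}
Here $H$ is symmetric and positive definite. Let $\phi(y)^2=yHy^T$ and $f=\phi(X^x)^2$. The reflection term in $df$ is $2\sum_vX^x(v)\,dL(v)=0$. By It\^o's formula, the drift of $f^{\alpha/2}$ at $y$ is
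\[
\tfrac\alpha2f^{\alpha/2-1}\bigl[\tr(\Gamma H)-(2-\alpha)\,yH\Gamma Hy^T/f\bigr].
\]
For small $\alpha$ this is at most $-c<0$ while $f\in[1/2,2]$. By the Lipschitz property, the probability of leaving this range before time $\theta$, starting from $f=1$, is $O(e^{-c'/\theta})$. By Cauchy--Schwarz that event contributes $o(\theta)$. So $\E f_\theta^{\alpha/2}\le1-c\theta+o(\theta)$ uniformly as $\theta\to0$, and Lemma~\ref{lem:rec} applies.
\end{proof}

\subsection{Few bottlenecks}

\begin{proof}[Proof of Proposition~\ref{prop:small}(a)]
All inputs are scalars smaller than one, so $\Gamma>0$. The condition of Corollary~\ref{cor:rec} reads $\Gamma H^2<2\Gamma H^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}(b)]
Arrange $\ell$ copies of $K_4$ minus an edge in a ring. Join consecutive copies by an edge between vertices of degree two, so that the graph is cubic. Label the first copy $1,2,3,4$, with the edge $14$ missing, and place the sink in a copy as far from it as possible.

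Let $S=\{1,2,3\}$, and take $\lambda=\one R$ on $S$ and $\lambda=0$ elsewhere. Since $K$ is symmetric, $\eta(x)=h_xH\lambda^T=|h_x|$. The graph $G-S$ is connected, so $|h_x|<1$ for $x\notin S$. Thus the rates are critical and $B=S$.

The first two steps of the walk show that $P(1,1)\le1/3$ and $P(2,2),P(3,3)\le2/9$. So
\[
\tr(\Gamma H)\le\tr(I+P)\le34/9.
\]
Let $h$ be the smallest entry of $H$. The vectors $a_xH$ are non-negative and sum to $\one$, so \eqref{eq:cov} gives, for $y\ge0$,
\[
yH\Gamma Hy^T\ge2\,yHy^T-2|y|^2\ge(2-2/h)\,yHy^T .
\]
Finally, $H(u,v)\ge H(v,v)/3$, and the latter is the effective resistance between $v$ and $\sink$. It tends to infinity with $\ell$. Once $h>36$, Corollary~\ref{cor:rec} applies.
\end{proof}

\subsection{Many bottlenecks}

The proof of Theorem~\ref{thm:general}(a) suggests what to build: a chain of bottlenecks with rapidly growing degrees, in which only the first is noisy.

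\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $k\ge2$ and $m=m_0k^2$, where $m_0$ is a large absolute integer.

\emph{The graph.} Take vertices $v_1,\dots,v_k$ and $v_{k+1}=\sink$. For each $j\le k$, join $v_j$ to $m^{2j}$ new vertices. Join each of these to $m$ further new vertices of its own, and join all of the latter to $v_{j+1}$. Finally attach $m$ leaves to $v_1$. The graph is simple and has at most $m^{2k+2}$ vertices.

The degree of $v_j$ is $m^{2j}(1+1/m)$, and the piece between $v_j$ and $v_{j+1}$ has effective conductance $m^{2j}/(1+2/m)$. So the walk watched on $v_1,\dots,v_{k+1}$ steps forward with probability $p$ and, except at $v_1$, backward with probability $q$, where
\[
p=\frac{m^2}{(m+1)(m+2)}\ge1-\frac3m,\qquad q=\frac p{m^2}.
\]
For $S=\{v_1,\dots,v_k\}$, indexed by $1,\dots,k$, this gives $\one R=(p-q)e_1+qe_k$.

\emph{The rates.} Give each leaf rate $(p-q)/m$ and give $v_k$ rate $q$. Then $a=\one R$, so $\eta=1$ on $S$. A leaf has $\eta\le2/m$. Inside the $j$-th piece the function $\eta(u)/d_u$ is harmonic, with value $0$ at the sink. So $\eta(u)\le(m+1)/d_{v_j}\le1/m$ there. Hence the rates are critical and $B=S$.

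Every input is at most $3/m$ at $v_1$, while each other $v_j$ receives an input equal to $p$. Therefore
\[
\Gamma(1,1)\ge1/2,\qquad\Gamma(j,j)\le1-p^2\le6/m\quad(j\ge2).
\]

\emph{Recurrence.} For a standard normal $Y$ we have $\E|1+\sqrt s\,Y|^{1/2}=1-s/8+o(s)$ as $s\to0$. Fix absolute constants $\theta_0,\delta>0$ with $\E|1+\sqrt{\theta_0}\,Y|^{1/2}=1-2\delta$, and put $\theta=\theta_0/\Gamma(1,1)\le2\theta_0$.

Let $x\ge0$ with $|x|=1$. Set $\zeta(1)=0$ and $\zeta(j)=\max_{s\le\theta}|W_s(j)|$ for $j\ge2$. For $t\le\theta$ define
\[
\nu_t=\max\Bigl(1,\ \max_{s\le t}\bigl(-W_s(1)\bigr)\Bigr),\qquad L'_t=(\nu_te_1-x+\zeta)H .
\]
A walk from $v_1$ must visit every $v_j$, so $H(1,j)=H(j,j)\ge H(i,j)$ for all $i,j$. Hence $L'$ is non-negative. It is also non-decreasing, and
\[
x+W_t+L'_tR=W_t+\nu_te_1+\zeta\ge0.
\]
So $L\le L'$. Since $R\one^T\ge0$, we conclude that
\[
|X^x_\theta|\le W_\theta(1)+\nu_\theta+2|\zeta| .
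\]
The process $W_t(1)+\nu_t$ is a one-dimensional reflected Brownian motion started at $1$. At time $\theta$ it has the law of $|1+\sqrt{\theta_0}\,Y|$. Doob's inequality gives $\E|\zeta|\le2k\sqrt{6\theta/m}\le2\sqrt{12\theta_0/m_0}$. For large $m_0$, therefore,
\[
\E|X^x_\theta|^{1/2}\le1-2\delta+(2\E|\zeta|)^{1/2}\le1-\delta,
\]
and the process is recurrent by Lemma~\ref{lem:rec}.

Given a large $n$, take the largest $k$ with $(m_0k^2)^{2k+2}\le n$. Then $k\ge c\log n/\log\log n$. Attach extra leaves to the sink to reach exactly $n$ vertices; no packet ever visits them.
\end{proof}

\section{Some future directions}\label{sec:future}

We have made no attempt to optimize $\gamma_0$, and the leading constant in Theorem~\ref{thm:general} remains open. Our theorems determine how many bottlenecks force transience, but they do not classify every network with fewer bottlenecks. It would be useful to have an efficient test that does. Finally, the recurrent examples of Theorems~\ref{thm:general} and~\ref{thm:regular} use several sources with tuned rates. We do not know the corresponding extremal numbers for a single source.

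\end{document}
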